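# On the Distance from an Estimated Subspace to the Nearest LTI Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven predictors are often built from a subspace that estimates the length-$L$ behavior of a linear time-invariant (LTI) system but is not itself such a behavior. We show that the distance from an arbitrary subspace to the behaviors of the same dimension, with prescribed order and lag less than $L$, is governed by a *shift defect* computed from one singular value decomposition. The chordal distance is at least $1/\sqrt2$ times the defect and, when capped at one, at most $2(L-1)$ times the defect. For the gap metric the upper factor is $O(L\log L)$. Neither factor depends on the order, the number of channels, or any stability, controllability, or observability margin. Both growth rates are optimal in the worst case. We also show that time invariance can be restored at second-order cost. If the order is at most $L/2$ and the estimate is known to be within chordal distance $\rho\le 1/(25\sqrt L)$ of the true behavior, then a convex program and a linear system yield a behavior, or a limit of behaviors, within $\rho+70L\rho^2$ of the true one.

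## I. Introduction

The length-$L$ trajectories of an LTI system form a subspace [1]. The fundamental lemma recovers this subspace from exact, sufficiently exciting data [2], and it can then be used directly for prediction [3]. With noisy data one works with an estimate, obtained for instance by a truncated singular value decomposition (SVD) or by subspace tracking [4]. Its uncertainty is described by distances on the Grassmannian [5]–[7]. Jin and Coulson [8] showed that the subspace predictor is locally Lipschitz in the chordal distance.

The problem in [8] is posed for the behaviors of two LTI systems, while its theorems allow the estimate to be any nearby subspace of the right dimension. The difference matters, because the estimators above do not enforce shift structure (see also [9]). Their output generally describes no LTI system of the intended order. This raises two questions. How far is a given subspace from describing such a system? Can it be turned into one without losing its accuracy?

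Shift invariance is the classical route from a subspace to a model, as in ESPRIT [10] and subspace identification. The error bounds in [11]–[13] concern model parameters, and they deteriorate with the smallest singular value of an observability or Vandermonde matrix. Perturbation bounds for invariant and reducing subspaces likewise contain constants that depend on the subspace [14], [15]. Systems of fixed order have a smooth compactification [16], but this qualitative fact supplies no uniform constant. Structured low-rank approximation enforces time invariance by nonconvex optimization [17].

This letter makes two contributions. First, Theorem 1 bounds the distance to the nearest behavior from both sides by a computable defect, with constants that depend only on $L$. The chordal upper bound applies to the distance capped at one. Second, for orders below $L$ and sufficiently small estimation error, Theorem 2 restores time invariance with no first-order loss of accuracy. To our knowledge, these are the first such guarantees with explicit constants that hold uniformly over multivariable systems, including unstable and nearly nonminimal ones. Theorem 1 also gives a quantitative converse of the fundamental lemma and a computable backward error for the subspace predictor.

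The proof perturbs the shift operator until the estimate becomes invariant, and then undoes the perturbation by a change of coordinates. The required conditioning is therefore that of the shift alone. Robustness of this matrix pencil underlies the backward error analyses of polynomial eigenproblems in [18], [19]. The qualitative principle that rigidity of an ambient representation makes its variety of subrepresentations smooth appears in [20].

Section II states the problem, Section III proves the main results, and Section IV shows that the constants in Theorem 1 are sharp.

*Notation:* $\mathrm{Gr}(N,r)$ is the set of $r$-dimensional subspaces of $\mathbb R^N$. A subspace $\mathbf U$ has orthonormal basis $U$ and orthogonal projector $P_{\mathbf U}$, and $P_{\mathbf U}^\perp=I-P_{\mathbf U}$. The chordal distance and the gap between subspaces of equal dimension are
$$d(\hat{\mathbf U},\mathbf U)=\|P_{\mathbf U}^\perp\hat U\|_F,\qquad d_\infty(\hat{\mathbf U},\mathbf U)=\|P_{\mathbf U}^\perp\hat U\|_2 .$$
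If $d=d(\hat{\mathbf U},\mathbf U)<1$, then $\mathbf U=\operatorname{im}(\hat U+X)$ for a unique $X$ with $\hat U^\top X=0$, called its *graph coordinate*. The singular values of $X$ are the tangents of the principal angles, so
$$\|X\|_F\le d/\sqrt{1-d^2}.\tag{1}$$
Multiplying $\hat U+X$ on the right by the contraction $(I+X^\top X)^{-1/2}$ makes it orthonormal. Singular values $\sigma_i$ are listed in decreasing order and padded with zeros. The depth-$k$ block Hankel matrix of a signal $w$ is $\mathcal H_k(w)$.

## II. Problem Statement

Consider systems
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)\tag{2}$$
with $n\ge0$ states, $m\ge0$ inputs, and $p\ge1$ outputs. Throughout,
$$L\ge2,\qquad n\le p(L-1),\qquad q=m+p,\qquad r=mL+n\ge1 .$$
We write $w(t)=(u(t),y(t))$ and stack samples in time order. This permutes the coordinates used in [8] and changes no distance. The *restricted behavior* $\mathcal B_{[0,L-1]}\subseteq\mathbb R^{qL}$ is the set of length-$L$ trajectories of (2).

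Let $\mathcal O_k=[C^\top\ (CA)^\top\cdots(CA^{k-1})^\top]^\top$. Define
$$\mathcal M=\{\mathcal B_{[0,L-1]}\ :\ \text{(2) satisfies }\operatorname{rank}\mathcal O_{L-1}=n\}\subseteq\mathrm{Gr}(qL,r).$$
The rank condition says that the system is observable with lag less than $L$. When $n<L$, as in [8], it is just observability. Let $\overline{\mathcal M}$ be the closure of $\mathcal M$. For $\hat{\mathbf U}\in\mathrm{Gr}(qL,r)$, put
$$\delta(\hat{\mathbf U})=\inf_{\mathbf U\in\mathcal M}d(\hat{\mathbf U},\mathbf U),\qquad \delta_\infty(\hat{\mathbf U})=\inf_{\mathbf U\in\mathcal M}d_\infty(\hat{\mathbf U},\mathbf U).$$

Let $J_0=[I\ \ 0]$ and $J_1=[0\ \ I]$ be the $q(L-1)\times qL$ matrices that delete the last and the first sample. Write $\mathcal J(X)=[J_0X\ \ J_1X]$. Then $\|\mathcal J(X)\|\le\sqrt2\|X\|$ in both the Frobenius and the spectral norm.

If $\mathbf U\in\mathcal M$, then $J_0\mathbf U$ and $J_1\mathbf U$ lie in $\mathcal B_{[0,L-2]}$, which has dimension $r-m$. Hence $\operatorname{rank}\mathcal J(U)\le r-m$. We measure the violation of this condition.

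**Definition 1.** The *shift defects* of $\hat{\mathbf U}\in\mathrm{Gr}(qL,r)$ are
$$\eta(\hat{\mathbf U})=\Big(\sum_{i>r-m}\sigma_i(\mathcal J(\hat U))^2\Big)^{1/2},\qquad \eta_\infty(\hat{\mathbf U})=\sigma_{r-m+1}(\mathcal J(\hat U)).$$

These numbers do not depend on the orthonormal basis. They are the Frobenius and spectral distances from $\mathcal J(\hat U)$ to the matrices of rank at most $r-m$. For $m=0$, $\eta$ is the residual of total least-squares ESPRIT [10].

**Problem 1.** Can $\delta$ and $\delta_\infty$ be bounded by the shift defects, with constants independent of the dynamics? Can a behavior be constructed from $\hat{\mathbf U}$ that is essentially as close to the true behavior as $\hat{\mathbf U}$ is?

## III. Distance to the Nearest Behavior

Define
$$\phi=\frac{\pi}{4(L-1)},\qquad \kappa=\frac1{\sqrt2\,\sin\phi},\qquad \kappa_\infty=(L-1)\big(4\lceil\log_2L\rceil+1\big).$$
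Since $\frac{2\sqrt2}{\pi}\phi\le\sin\phi\le\phi$, we have $0.9(L-1)\le\kappa\le L-1$.

**Theorem 1.** *Let $\hat{\mathbf U}\in\mathrm{Gr}(qL,r)$ have defect $\eta$. Then $\delta(\hat{\mathbf U})\ge\eta/\sqrt2$. If $\kappa\eta<1/2$, then one SVD and one linear system yield $\tilde{\mathbf U}\in\overline{\mathcal M}$ with*
$$\delta(\hat{\mathbf U})\le d(\hat{\mathbf U},\tilde{\mathbf U})\le\frac{\kappa\eta}{1-\kappa\eta}.\tag{3}$$
*The same statements hold with $(d_\infty,\delta_\infty,\eta_\infty,\kappa_\infty)$ in place of $(d,\delta,\eta,\kappa)$. In particular, every $\hat{\mathbf U}\in\mathrm{Gr}(qL,r)$ satisfies*
$$\min\{1,\delta\}\le2(L-1)\eta,\qquad \eta_\infty/\sqrt2\le\delta_\infty\le2\kappa_\infty\eta_\infty.\tag{4}$$

The theorem does not assume that $\hat{\mathbf U}$ comes from a system. The existence of a nearby system with the prescribed order and input-output partition is part of the conclusion. The defect cannot bound the distance to a *particular* plant from above, since every behavior in $\mathcal M$ has defect zero. It does refute any claimed chordal error radius below $\eta/\sqrt2$ for a plant in $\mathcal M$.

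The next three subsections prepare the proof, which is completed in Section III-D.

### A. A Sylvester equation for the shift

**Lemma 1.** *There is a linear map that assigns to each $G=[G^0\ \ G^1]$, with $G^a\in\mathbb R^{q(L-1)\times qL}$, square matrices $Z(G)$ and $Z'(G)$ satisfying*
$$J_aZ-Z'J_a=G^a,\qquad a=0,1,\tag{5}$$
*and*
$$\|Z\|_F,\ \|Z'\|_F\le\kappa\|G\|_F,\qquad \|Z\|_2,\ \|Z'\|_2\le\kappa_\infty\|G\|_2 .$$
*The solutions of (5) with $G=0$ are the pairs $(I_L\otimes T,\ I_{L-1}\otimes T)$ with $T\in\mathbb R^{q\times q}$.*

*Proof.* Index the $q\times q$ blocks from zero, and set $Z'_{i,-1}=Z'_{i,L-1}=0$. For $0\le i\le L-2$ and $0\le j\le L-1$, equation (5) reads
$$Z_{ij}-Z'_{ij}=G^0_{ij},\qquad Z_{i+1,j}-Z'_{i,j-1}=G^1_{ij}.$$
Thus the blocks of $G$ prescribe the successive differences along the chains
$$\dots,\ Z_{ij},\ Z'_{ij},\ Z_{i+1,j+1},\ Z'_{i+1,j+1},\ \dots$$
There is one chain for each diagonal, and each block of $G$ is used exactly once.

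A chain off the main diagonal has exactly one endpoint fixed at zero and at most $2L-3$ differences. The main chain has $2L-1$ entries and no fixed endpoint. This proves the statement about $G=0$. We set the middle entry of the main chain to zero, which splits it into two chains with $L-1\le2L-3$ differences each. The solution is now unique and linear in $G$.

*Frobenius bound.* The blocks of $Z$ and $Z'$ alternate along each chain. It therefore suffices to prove, for scalars $x_0=0,x_1,\dots,x_k$ with $k\le2L-3$ and for $e\in\{0,1\}$, that
$$\sum_{j\le k,\ j\equiv e\ (\mathrm{mod}\ 2)}x_j^2\le\kappa^2\mathcal E,\qquad \mathcal E=\sum_{j=1}^k(x_j-x_{j-1})^2.\tag{6}$$
Put $N=2(L-1)$ and set $x_j=x_k$ for $k<j\le N$. Extend the sequence by $x_{2N-j}=x_j$ and $x_{j+2N}=-x_j$. Then $z_l=x_{2l+e}$ satisfies $z_{l+N}=-z_l$, so its Fourier frequencies are odd multiples of $\pi/N=2\phi$. Hence
$$4\sin^2\phi\sum_{l=0}^{N-1}z_l^2\le\sum_{l=0}^{N-1}(z_{l+1}-z_l)^2\le2\sum_{j=1}^{2N}(x_j-x_{j-1})^2=4\mathcal E .$$
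By the reflection symmetry, $\sum_{l=0}^{N-1}z_l^2$ is at least twice the left side of (6). This proves (6).

*Spectral bound.* With out-of-range blocks read as zero, summing along the chains gives
$$Z_{ij}=\begin{cases}\sum_{k\ge0}\big(G^0_{i+k,j+k}-G^1_{i+k,j+k+1}\big),&j>i,\\[2pt] \sum_{k\ge1}\big(G^1_{i-k,j-k+1}-G^0_{i-k,j-k}\big),&j<i.\end{cases}$$
Also $Z'_{ij}=Z_{ij}-G^0_{ij}$ for $i,j\le L-2$. Each strictly triangular part of $Z$ or $Z'$ is therefore the triangular truncation of a signed sum of at most $2(L-1)$ zero-padded submatrices of $G$.

Strict triangular truncation increases the spectral norm by a factor of at most $\lceil\log_2L\rceil$ (cf. [21]). Indeed, repeated bisection of the index set writes the truncation as a sum of that many matrices, each made of submatrices with disjoint rows and columns. Finally, each diagonal block is a signed sum of at most $L-1$ blocks of $G$. Adding the bounds for the three parts gives $\kappa_\infty$. ∎

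### B. Removing a shift residual

**Lemma 2.** *Let $U\in\mathbb R^{qL\times r}$ and $V\in\mathbb R^{q(L-1)\times(r-m)}$ have orthonormal columns. Let $E=[E_0\ \ E_1]$ with $E_a\in\mathbb R^{(r-m)\times r}$, and put $\varepsilon=\|\mathcal J(U)-VE\|_F$. If $\kappa\varepsilon<1/2$, there are $Z,Z'$ with*
$$J_a(I+Z)U=(I+Z')VE_a\quad(a=0,1),\qquad \|Z\|_F,\ \|Z'\|_F\le\frac{\kappa\varepsilon}{1-\kappa\varepsilon}<1.$$
*The same holds in the spectral norm with $\kappa_\infty$ in place of $\kappa$.*

*Proof.* Put $R_a=J_aU-VE_a$ and consider the linear system
$$G=-\big(I+Z'(G)\big)\,[R_0U^\top\ \ R_1U^\top].\tag{7}$$
The last factor has norm $\varepsilon$. By Lemma 1, the right side is a contraction in $G$ with factor $\kappa\varepsilon$. Thus (7) has a unique solution, and $\|G\|_F\le\varepsilon/(1-\kappa\varepsilon)$.

Take $Z=Z(G)$ and $Z'=Z'(G)$. Lemma 1 gives the norm bounds, and
$$J_a(I+Z)U-(I+Z')VE_a=(J_aZ-Z'J_a)U+(I+Z')R_a=0$$
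by (5) and (7). The argument in the spectral norm is identical. ∎

Iterating (7) at least halves the error at each step. A step consists of cumulative sums and matrix products, and costs $O(q^3L^3)$ operations.

### C. Subspaces with zero defect

The next result supplies the state-space model. Part (a) is a finite-window form of classical realization [1], and the closure in part (b) is closely related to the compactification in [16].

**Proposition 1.** *Let $\mathbf U\in\mathrm{Gr}(qL,r)$.*

*(a) If $\eta(\mathbf U)=0$ and no nonzero vector of $\mathbf U$ is supported on the last output $y(L-1)$, then $\mathbf U\in\mathcal M$.*

*(b) $\eta(\mathbf U)=0$ if and only if $\mathbf U\in\overline{\mathcal M}$.*

*Proof.* When $\eta(\mathbf U)=0$, choose a subspace $\mathbf V$ of dimension $r-m$ that contains $J_0\mathbf U$ and $J_1\mathbf U$. This is possible because $r-m\le q(L-1)$.

(a) The map $w\mapsto(J_0w,u(L-1))$ from $\mathbf U$ to $\mathbf V\times\mathbb R^m$ is injective, and hence bijective by dimension. So each $w\in\mathbf U$ and $\nu\in\mathbb R^m$ determine a unique *successor* $w^+\in\mathbf U$ with $J_0w^+=J_1w$ and last input $\nu$. The successor is linear in $(w,\nu)$.

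Starting from $w=0$ and taking successors defines a causal, linear, time-invariant response to every input sequence. All length-$L$ windows of this response lie in $\mathbf U$. In particular, every input in $\mathbb R^{mL}$ occurs in $\mathbf U$, so the zero-input subspace $\mathbf X\subseteq\mathbf U$ has dimension $r-mL=n$.

For $x\in\mathbf X$, let $Ax\in\mathbf X$ be its successor under zero input, and let $Cx$ be its first output. Consider the response to the impulse $u(0)=\nu$. Let $D\nu$ be its output at time $0$, and let $B\nu\in\mathbf X$ be its window on $[1,L]$.

The outputs of $x\in\mathbf X$ are then $\mathcal O_Lx$, and the impulse response is $D,CB,CAB,\dots$. Each element of $\mathbf U$ is the response to its own input plus an element of $\mathbf X$. Hence $\mathbf U$ is the restricted behavior of $(A,B,C,D)$. If $\mathcal O_{L-1}x=0$, then $x$ is supported on $y(L-1)$, so $x=0$.

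(b) The defect is continuous and vanishes on $\mathcal M$, hence on $\overline{\mathcal M}$.

Conversely, let $\eta(\mathbf U)=0$ and $E_a=V^\top J_aU$. Perturb $E_0$ slightly to have full row rank, and apply Lemma 2. This gives a subspace $\mathbf U'$, arbitrarily close to $\mathbf U$, with zero defect and $\dim J_0\mathbf U'=r-m$. The last samples of the vectors in $\mathbf U'\cap\ker J_0$ form an $m$-dimensional subspace $\mathbf K\subseteq\mathbb R^q$.

Choose an invertible $T$, arbitrarily close to $I_q$, such that $T\mathbf K\cap(\{0\}\times\mathbb R^p)=\{0\}$. Then $(I_L\otimes T)\mathbf U'$ still has zero defect and satisfies the hypothesis of (a). ∎

### D. Proof of Theorem 1

Let $\mathbf U\in\overline{\mathcal M}$. The matrix $\mathcal J(P_{\mathbf U}\hat U)$ has rank at most $r-m$, so
$$\eta\le\|\mathcal J(P_{\mathbf U}^\perp\hat U)\|_F\le\sqrt2\,d(\hat{\mathbf U},\mathbf U).$$
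This proves the lower bound.

For the upper bound, let $\hat V$ contain $r-m$ leading left singular vectors of $\mathcal J(\hat U)$, and let $E=\hat V^\top\mathcal J(\hat U)$. Lemma 2 applies with $\varepsilon=\eta$. Set
$$\tilde{\mathbf U}=\operatorname{im}\big((I+Z)\hat U\big).$$
This subspace has dimension $r$ because $\|Z\|_2<1$. Both of its truncations lie in $\operatorname{im}((I+Z')\hat V)$, so $\tilde{\mathbf U}\in\overline{\mathcal M}$ by Proposition 1. Moreover,
$$d(\hat{\mathbf U},\tilde{\mathbf U})=\|P_{\tilde{\mathbf U}}^\perp Z\hat U\|_F\le\|Z\|_F\le\frac{\kappa\eta}{1-\kappa\eta}.$$

The spectral versions of these steps give the statements for the gap. The upper bounds in (4) follow from (3) when its hypothesis holds. Otherwise their right sides are at least one, and they hold trivially. ∎

### E. Realization with second-order loss

Suppose a certificate $d(\hat{\mathbf U},\mathbf U)\le\rho$ for the true behavior is available, for example from [4]. Applying Theorem 1 directly gives a radius of order $L\rho$. A preliminary convex step removes this first-order loss.

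**Theorem 2.** *Let $n<L$ and $s=1-\sqrt{n/L}$. Suppose that*
$$0<\rho\le s/10,\qquad 20L\rho^2\le s,\qquad \delta(\hat{\mathbf U})\le\rho .$$
*From $\hat{\mathbf U}$ and $\rho$, one can construct $\tilde{\mathbf U}\in\overline{\mathcal M}$ by solving the convex program (8) below and applying Theorem 1. It satisfies*
$$\max\big\{d(\tilde{\mathbf U},\mathbf U),\ d(\tilde{\mathbf U},\hat{\mathbf U})\big\}\le d(\hat{\mathbf U},\mathbf U)+\frac{20L\rho^2}{s}$$
*simultaneously for all $\mathbf U\in\overline{\mathcal M}$ with $d(\hat{\mathbf U},\mathbf U)\le\rho$.*

Taking $\mathbf U$ to be the true behavior shows that accuracy is preserved to first order. Taking $\mathbf U$ to be a nearest point shows that the nonconvex projection onto $\overline{\mathcal M}$ is solved globally, up to the additive term.

If $n\le L/2$, then $s>0.29$. The conditions on $\rho$ then hold for $\rho\le1/(25\sqrt L)$, and the additive term is at most $70L\rho^2$.

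The proof needs a singular value bound that holds for all systems of order $n<L$.

**Lemma 3.** *If $n<L$ and $\mathbf U\in\overline{\mathcal M}$, then $\sigma_{r-m}(\mathcal J(U))\ge1-\sqrt{n/L}$.*

*Proof.* Let $\mathbf V\supseteq J_0\mathbf U+J_1\mathbf U$ have dimension $r-m$. The weights
$$\Omega_0=\operatorname{diag}(L-1,\dots,1)\otimes I_q,\qquad \Omega_1=\operatorname{diag}(1,\dots,L-1)\otimes I_q$$
satisfy $\Omega_0+\Omega_1=LI$ and $\sum_aJ_a^\top\Omega_aJ_a=(L-1)I$.

Put $N_a=P_{\mathbf V}-J_aP_{\mathbf U}J_a^\top$. Since $J_aU$ is a contraction with range in $\mathbf V$, we have $0\preceq N_a\preceq I$. Furthermore,
$$\sum_a\operatorname{tr}(\Omega_aN_a)=L(r-m)-(L-1)r=n .$$
For a unit vector $v\in\mathbf V$, we have $N_a\succeq N_a^2\succeq N_avv^\top N_a$. Therefore $\sum_a\|\Omega_a^{1/2}N_av\|_2^2\le n$.

Now $v=N_av+J_aU(J_aU)^\top v$ for each $a$, so the triangle inequality gives
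$$\sqrt L=\Big(\sum_a\|\Omega_a^{1/2}v\|_2^2\Big)^{1/2}\le\sqrt n+\sqrt L\,\|\mathcal J(U)^\top v\|_2 .$$
Minimizing over $v$ proves the claim. ∎

*Proof of Theorem 2.* Take $\hat V$ as in Section III-D, and define the affine map
$$\ell(X,Y)=P_{\hat{\mathbf V}}^\perp\mathcal J(\hat U+X)-Y\hat V^\top\mathcal J(\hat U).$$
The program is
$$\begin{aligned}\text{minimize}\quad&\|X\|_F\\ \text{subject to}\quad&\hat U^\top X=0,\quad \hat V^\top Y=0,\\ &\|Y\|_F\le3\rho/s,\quad \|\ell(X,Y)\|_F\le5\rho^2/s.\end{aligned}\tag{8}$$
This is a regularizing Levenberg–Marquardt step in the spirit of [22]. We use the identity
$$\mathcal J(\hat U+X)-(\hat V+Y)\hat V^\top\mathcal J(\hat U+X)=\ell(X,Y)-Y\hat V^\top\mathcal J(X).\tag{9}$$
Whenever $\|X\|_F\le\rho+\rho^3\le1.01\rho$ and $\|Y\|_F\le3\rho/s$, its last term satisfies
$$\|Y\hat V^\top\mathcal J(X)\|_F\le\sqrt2\,\|Y\|_F\|X\|_F\le5\rho^2/s.\tag{10}$$

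*Step 1: every nearby behavior is feasible.* Let $\mathbf U\in\overline{\mathcal M}$ satisfy $d_*:=d(\hat{\mathbf U},\mathbf U)\le\rho$. At least one such $\mathbf U$ exists, by compactness. By Lemma 3, $\mathbf V=\operatorname{im}\mathcal J(U)$ has dimension $r-m$, and
$$s\,d(\hat{\mathbf V},\mathbf V)\le\|P_{\hat{\mathbf V}}^\perp\mathcal J(U)\|_F\le\eta(\hat{\mathbf U})+\sqrt2\,d_*\le2\sqrt2\,\rho .$$
The middle inequality uses $U=P_{\hat{\mathbf U}}U+P_{\hat{\mathbf U}}^\perp U$, and the last uses Theorem 1. In particular $d(\hat{\mathbf V},\mathbf V)^2\le0.08$. By (1), the graph coordinates of $\mathbf U$ and $\mathbf V$ satisfy
$$\|X_*\|_F\le d_*+\rho^3,\qquad \|Y_*\|_F\le3\rho/s .$$
The matrix $(\hat V+Y_*)\hat V^\top$ acts as the identity on $\mathbf V$, so the left side of (9) vanishes at $(X_*,Y_*)$. By (10), this pair is feasible for (8).

*Step 2: the step preserves accuracy.* The feasible $X$ form a nonempty closed convex set. Let $(X_1,Y_1)$ solve (8). Since $X_1$ is the projection of zero onto this set,
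$$\|X_1\|_F^2+\|X_*-X_1\|_F^2\le\|X_*\|_F^2 .$$
Put $\mathbf U_1=\operatorname{im}(\hat U+X_1)$. We have $P_{\mathbf U}^\perp(\hat U+X_1)=P_{\mathbf U}^\perp(X_1-X_*)$ and $P_{\hat{\mathbf U}}^\perp(\hat U+X_1)=X_1$. Orthonormalization multiplies these matrices by a contraction, so
$$\max\{d(\mathbf U_1,\mathbf U),\ d(\mathbf U_1,\hat{\mathbf U})\}\le d_*+\rho^3 .$$

*Step 3: the remaining defect is quadratic.* By (8)–(10), $\mathcal J(\hat U+X_1)$ is within $10\rho^2/s$ of a matrix of rank at most $r-m$. Orthonormalization does not increase this distance, so $\eta(\mathbf U_1)\le10\rho^2/s$.

Since $\kappa\le L-1$ and $20L\rho^2\le s$, we have $\kappa\eta(\mathbf U_1)<1/2$. Theorem 1 gives $\tilde{\mathbf U}\in\overline{\mathcal M}$ with
$$d(\tilde{\mathbf U},\mathbf U_1)\le20(L-1)\rho^2/s .$$
This subspace does not depend on $\mathbf U$. The triangle inequality and $\rho^3\le20\rho^2/s$ complete the proof. ∎

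The construction also tests its own hypothesis. If (8) is infeasible or has value above $\rho+\rho^3$, then Step 1 shows $\delta(\hat{\mathbf U})>\rho$. Otherwise Step 3 applies and shows $\delta(\hat{\mathbf U})\le\rho+20L\rho^2/s$.

### F. Data-dependent consequences

The fundamental lemma starts from an LTI system and determines the range of its Hankel matrices. The next result starts from singular values and produces a system, with no assumption on how the data were generated.

**Corollary 1.** *Let $w$ be any finite $\mathbb R^q$-valued signal with $\sigma_r(\mathcal H_L(w))>0$. Let $\hat{\mathbf U}$ be spanned by $r$ leading left singular vectors of $\mathcal H_L(w)$. Then*
$$\min\{1,\delta(\hat{\mathbf U})\}\le2\sqrt2\,(L-1)\,\frac{\big(\sum_{i>r-m}\sigma_i(\mathcal H_{L-1}(w))^2\big)^{1/2}}{\sigma_r(\mathcal H_L(w))}.$$

*Proof.* Write $\hat U=\mathcal H_L(w)W$ with $\|W\|_2=1/\sigma_r(\mathcal H_L(w))$. Let $\mathbf V$ be spanned by $r-m$ leading left singular vectors of $\mathcal H_{L-1}(w)$. Each $J_a\mathcal H_L(w)$ is $\mathcal H_{L-1}(w)$ with one column deleted. Hence $\|P_{\mathbf V}^\perp J_a\hat U\|_F$ is at most the displayed quotient, and $\eta(\hat{\mathbf U})$ is at most $\sqrt2$ times that quotient. Apply (4). ∎

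Now let $L=T_{\rm ini}+T_{\rm f}$ with $T_{\rm ini},T_{\rm f}\ge1$. Split a trajectory into $b=(u_{\rm ini},u,y_{\rm ini})$ and the future output $y_{\rm f}$. Let $\hat M$ and $\hat U_{y_{\rm f}}$ be the corresponding rows of $\hat U$. The subspace predictor of [3], [8] is $\mathcal S(\hat{\mathbf U},b)=\hat U_{y_{\rm f}}\hat M^\dagger b$.

**Corollary 2.** *Suppose $\hat M$ has full column rank and $2(L-1)\eta(\hat{\mathbf U})<\sigma:=\sigma_{\min}(\hat M)$. Then the subspace $\tilde{\mathbf U}$ of Theorem 1 belongs to $\mathcal M$, and each of its trajectories $w=(b,y_{\rm f})$ satisfies*
$$\|\mathcal S(\hat{\mathbf U},b)-y_{\rm f}\|_2\le\frac{2(L-1)\eta(\hat{\mathbf U})}{\sigma}\,\|w\|_2 .$$

*Proof.* Since $\sigma\le1$, Theorem 1 applies and gives $d:=d(\hat{\mathbf U},\tilde{\mathbf U})\le2(L-1)\eta<\sigma$. Put $K=\hat U_{y_{\rm f}}\hat M^\dagger$. Orthonormality of $\hat U$ yields
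$$\|Kb\|_2^2=\|\hat M^\dagger b\|_2^2-\|\hat M\hat M^\dagger b\|_2^2\le(\sigma^{-2}-1)\|b\|_2^2 .$$
Thus $\|[K\ \ {-I}]\|_2\le1/\sigma$. This matrix annihilates $\hat{\mathbf U}$, so
$$\|Kb-y_{\rm f}\|_2\le\|P_{\hat{\mathbf U}}^\perp w\|_2/\sigma\le(d/\sigma)\|w\|_2 .$$
Since $d<\sigma$, $b=0$ forces $y_{\rm f}=0$. Proposition 1(a) now gives $\tilde{\mathbf U}\in\mathcal M$. ∎

Both the hypothesis and the constant are computed from the estimate alone. The same argument shows that the output of Theorem 2 lies in $\mathcal M$ whenever its distance from $\hat{\mathbf U}$ is below $\sigma$.

## IV. Worst-Case Examples

The constant $\kappa$ is exact for small defects, and the logarithm in $\kappa_\infty$ is necessary.

**Proposition 2.** *Let $m\ge1$ and $n<L$, and suppose that $p\ge2$ or $n=0$. Then, over $\hat{\mathbf U}\in\mathrm{Gr}(qL,r)$,*
$$\limsup_{\eta\to0^+}\frac{\delta}{\eta}=\kappa,\qquad \limsup_{\eta_\infty\to0^+}\frac{\delta_\infty}{\eta_\infty}\ge\frac{L(\ln L-2)}{2\pi}.$$

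*Proof.* Theorem 1 bounds the first limit above by $\kappa$. It remains to prove the two lower bounds.

*Reduction to (5).* Choose $\mathbf U_0\in\mathcal M$ in which the first input channel $u_1$ affects nothing and the first output channel $y_1$ is zero. The remaining channels carry any observable system of order $n$.

Let $(Z,Z',G)$ solve (5) with scalar blocks. Obtain $\mathbf U_\epsilon$ from $\mathbf U_0$ by replacing $y_1=0$ with $y_1=\epsilon Zu_1$. Make the corresponding replacement $y_1=\epsilon Z'u_1$ in the length-$(L-1)$ behavior. Comparing the truncations of $\mathbf U_\epsilon$ with this subspace shows that the defect of $\mathbf U_\epsilon$ is at most $\epsilon\|G\|$, in either norm.

A nearest point of $\overline{\mathcal M}$ to $\mathbf U_\epsilon$ lies within $O(\epsilon)$ of $\mathbf U_0$. Apply Step 1 of the proof of Theorem 2 with $\hat{\mathbf U}=\mathbf U_0$, using bases that separate $u_1$ from the other channels. The graph coordinates of the nearest point satisfy $\ell(X,Y)=O(\epsilon^2)$. The block of this relation from $u_1$ to $y_1$ is
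$$J_aX_{11}-Y_{11}J_a=O(\epsilon^2),\qquad a=0,1 .$$
By Lemma 1, $X_{11}=c_\epsilon I+O(\epsilon^2)$ for some scalar $c_\epsilon$.

For graph coordinates of size $O(\epsilon)$, the distance between the subspaces equals the norm of the difference of their coordinates, up to $O(\epsilon^2)$. Thus, in either norm,
$$\liminf_{\epsilon\to0^+}\frac{\text{distance from }\mathbf U_\epsilon\text{ to }\mathcal M}{\text{defect of }\mathbf U_\epsilon}\ge\frac{\min_c\|Z-cI\|}{\|G\|},\tag{11}$$
provided $Z$ is not a multiple of $I$.

*Chordal distance.* Support $Z$ and $Z'$ on the first superdiagonal. Write its chain as $x_0=0,x_1,\dots,x_{2L-3}$, so that the odd entries belong to $Z$. Take
$$x_j=\sin(j\phi)\ \ (j\text{ odd}),\qquad x_j=\cos\phi\,\sin(j\phi)\ \ (j\text{ even}).$$
Each difference adjacent to an even index $j$ has modulus $\sin\phi\cos(j\phi)$. Pairing complementary angles gives
$$\|Z\|_F^2=\frac{L-1}2,\qquad \|G\|_F^2=\sin^2\phi\,\Big(1+2\sum_{l=1}^{L-2}\cos^2(2l\phi)\Big)=(L-1)\sin^2\phi .$$
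Since $Z$ has zero diagonal, the right side of (11) equals $\kappa$.

*Gap.* Take $G^1=0$, $G^0_{ii}=0$, and $G^0_{ij}=1/(j-i)$ for $j\ne i$. The matrix $G^0$ is a section of a Toeplitz operator whose symbol has modulus $|\pi-\omega|$ on $(0,2\pi)$. Hence $\|G\|_2\le\pi$.

The solution in Lemma 1 has zero diagonal and
$$Z_{ij}=\frac{L-j}{j-i}\ \ (j>i),\qquad Z_{ij}=\frac{j}{i-j}\ \ (j<i).$$
With $\mathbf 1$ the all-ones vector,
$$\tau:=\frac{\mathbf 1^\top Z\mathbf 1}{L}=\frac1L\sum_{k=1}^{L-1}\frac{(L-k)^2}{k}\ge L(\ln L-2).$$
Therefore $\|Z-cI\|_2\ge\max\{|c|,|\tau-c|\}\ge\tau/2$ for every $c$. Substituting in (11) proves the claim. ∎

## V. Conclusion

A subspace with a small shift defect is close to an LTI behavior of the same dimension, with a constant that depends only on the horizon. In the worst case this constant has order $L$ for the chordal distance and order $L\log L$ for the gap. For orders below $L$ and small certified errors, time invariance can be restored with only a second-order increase of the error radius. Guarantees for unstructured subspace estimates, including those used in [8], thus carry over to state-space models without conditioning assumptions in the realization step.

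Two questions remain open: whether the cap at one can be removed from the chordal bound in (4), and whether the admissible radius in Theorem 2 can be made independent of $L$ when $n\le L/2$.

## References

[1] J. C. Willems, "From time series to linear system, Part I," *Automatica*, vol. 22, 1986.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[3] I. Markovsky and P. Rapisarda, "Data-driven simulation and control," *Int. J. Control*, vol. 81, 2008.

[4] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler, "GREAT: Grassmannian recursive algorithm for tracking & online system identification," arXiv:2412.09052.

[5] A. Padoan, J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "Behavioral uncertainty quantification for data-driven control," *Proc. IEEE CDC*, 2022.

[6] A. Padoan and J. Coulson, "Distances between finite-horizon linear behaviors," *IEEE Control Systems Letters*, vol. 9, 2025.

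[7] S. Bharadwaj, B. Mishra, C. Mostajeran, A. Padoan, J. Coulson, and R. N. Banavar, "Robust least-squares optimization for data-driven predictive control: A geometric approach," arXiv:2511.09242.

[8] D. Jin and J. Coulson, "On the sensitivity of the subspace predictor to behavioral perturbations," arXiv:2603.17256.

[9] F. Dörfler, J. Coulson, and I. Markovsky, "Bridging direct and indirect data-driven control formulations via regularizations and relaxations," *IEEE Trans. Automatic Control*, vol. 68, 2023.

[10] R. Roy and T. Kailath, "ESPRIT: Estimation of signal parameters via rotational invariance techniques," *IEEE Trans. Acoustics, Speech, and Signal Processing*, vol. 37, 1989.

[11] "Non-asymptotic error analysis of subspace identification for deterministic systems," arXiv:2412.16761.

[12] W. Li, W. Liao, and A. Fannjiang, "Super-resolution limit of the ESPRIT algorithm," arXiv:1905.03782.

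[13] W. Huang and P. Liu, "Stability analysis of single- and multi-snapshot ESPRIT," arXiv:2611.13633.

[14] G. W. Stewart, "Error and perturbation bounds for subspaces associated with certain eigenvalue problems," *SIAM Review*, vol. 15, 1973.

[15] J. W. Demmel and B. Kågström, "Computing stable eigendecompositions of matrix pencils," *Linear Algebra Appl.*, vol. 88/89, 1987.

[16] M. S. Ravi and J. Rosenthal, "A smooth compactification of the space of transfer functions with fixed McMillan degree," *Acta Appl. Math.*, vol. 34, 1994.

[17] A. Fazzi, N. Guglielmi, and I. Markovsky, "A gradient system approach for Hankel structured low-rank approximation," arXiv:2002.06621.

[18] P. Van Dooren and P. Dewilde, "The eigenstructure of an arbitrary polynomial matrix: Computational aspects," *Linear Algebra Appl.*, vol. 50, 1983.

[19] F. M. Dopico, P. W. Lawrence, J. Pérez, and P. Van Dooren, "Block Kronecker linearizations of matrix polynomials and their backward errors," *Numer. Math.*, vol. 140, 2018.

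[20] P. Caldero and M. Reineke, "On the quiver Grassmannian in the acyclic case," *J. Pure Appl. Algebra*, vol. 212, 2008.

[21] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[22] M. Hanke, "A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems," *Inverse Problems*, vol. 13, 1997.
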